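\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbf{E}}
\begin{document}

\title{Lower Bounds on the Inconsistency Probability of $2$-Sparse Equations over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a graph with $n$ vertices and $m$ edges. Place a binary variable on each vertex and an independent, uniformly random equation on each edge. We ask how large the probability $q(G)$ that the system is consistent can be. If the average degree $d=2m/n$ is at least $3$, we prove that $q(G)\le\beta_d^{\,n}$ for an explicit constant $\beta_d$. For fixed $d$ this improves the bound $2^{n-m}$ of Horak and Semaev by an exponential factor. For every integer $d\ge3$ the constant is best possible, and it is approached precisely by graphs that are nearly $d$-regular and nearly free of short cycles. For $m\le n$ and $n\ge3$ we find the unique extremal graph: the cycle if $m=n$, and a union of paths of almost equal lengths if $m<n$. We also prove the formula for cycles conjectured by Horak and Semaev, with its last term corrected.
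\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges. Loops and parallel edges are allowed, and a loop adds $2$ to the degree $d_v$ of its vertex $v$. Each vertex $v$ carries a variable $x_v$ over $\F$, and each edge $e$ carries a function $f_e:\F^2\to\F$.

\subsection{Problem}

We consider the system
\begin{equation}
f_e(x_u,x_v)=0,\qquad e=uv\in E, \label{system}
\end{equation}
where the $f_e$ are drawn independently and uniformly from the $16$ functions of two variables. A loop gives a uniformly random equation in one variable. Let $q(G)$ be the probability that \eqref{system} has a solution, so that $p(G)=1-q(G)$ is the inconsistency probability.

This is the case $k=2$ of the randomly generated $k$-sparse systems studied by Horak and Semaev \cite{HS}. They proved $p(G)\ge1-2^{n-m}$, and showed that $q(G)\sim2^{n-m}$ for complete graphs. They also found the trees and forests with the largest $q(G)$, and conjectured a formula for cycles.

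Our question is how small $p(G)$ can be among \emph{all} graphs with $n$ vertices and $m$ edges. We obtain the following answers.

\begin{itemize}
\item If $d=2m/n\ge3$, then $p(G)\ge1-\beta_d^{\,n}$, where $\beta_d<2^{1-d/2}$ is explicit (Theorem \ref{main}).
\item If $d\ge3$ is a fixed integer, then $\max q(G)=\beta_d^{\,n+o(n)}$, and we characterize the graph sequences that reach this rate (Theorem \ref{sharp}).
\item If $m\le n$ and $n\ge3$, we determine the extremal graph and its exact probability (Theorems \ref{cycle} and \ref{small}).
\end{itemize}

\subsection{Motivation}

Suppose that some variables of a random $k$-sparse system are fixed. The equations with one or two free variables left form a system of type \eqref{system}. As explained in \cite{HS}, upper bounds on the consistency probability of such subsystems give upper bounds on the average cost of solving the whole system. It is therefore useful to know the best bound that depends only on the size of the subsystem. For example, when $m=3n/2$ the bound $2^{n-m}$ is about $0.7071^n$, whereas the best possible base is $\beta_3\approx0.6544$. When $m=n$ the bound $2^{n-m}$ is trivial, and the best possible base is about $0.8390$.

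\subsection{Sparse equations and the $2$-SAT problem}

System \eqref{system} is a $2$-CNF formula in which each of the four clauses on each edge is present with probability $1/2$. For the complete graph, satisfiable formulas were enumerated by Dovgal, de Panafieu and Ravelomanana \cite{DPR}, and a full asymptotic expansion was found by Dovgal and Nurligareev \cite{DN}. Their generating functions give weight $-1/2$ to each strong component of a digraph. Our starting point, Theorem \ref{formula}, is a formula of the same kind for an arbitrary graph. We derive it from the known fact that the cubes of a median graph have Euler characteristic $1$; see \cite{Sk}.

The formula has terms of both signs, so it does not directly give a bound. The main new step is to compare it, one connected subgraph at a time, with a random cluster model \cite{FK} whose parameters are chosen so that the two agree on trees. Two known tools complete the argument. One is the positivity of the cluster expansion at negative activities; see Shearer \cite{Sh} and Scott and Sokal \cite{SS}. The other is the rank one bound for the random cluster model in \cite[Lemma 2.1]{BBC}. We include proofs of the versions that we use.

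\section{Bounds on inconsistency probability}

In this section we express $q(G)$ as a sum over vertex subsets and then bound the sum. For a vector $y=(y_v)_{v\in V}$ and $K\subseteq V$ we write $y^K=\prod_{v\in K}y_v$. We identify $K$ with the induced subgraph $G[K]$. The set $K$ together with its neighbors is denoted by $N[K]$.

\subsection{Auxiliary results}

A \emph{subcube} of $\F^j$ is a set obtained by fixing some of the coordinates. For $\Omega\subseteq\F^j$, let $\chi(\Omega)=\sum(-1)^{\dim Q}$, where the sum is over all subcubes $Q\subseteq\Omega$.

\begin{lemma}\label{euler}
Let $\Omega\neq\emptyset$ be the solution set of a $2$-sparse system. If no projection of $\Omega$ to two coordinates equals $\{00,11\}$ or $\{01,10\}$, then $\chi(\Omega)=1$.
\end{lemma}

\begin{proof}
We use induction on the number of variables, the case of no variables being trivial. Let $x$ be the last variable, and let $\Omega_i$ consist of the assignments to the other variables that extend to a solution with $x=i$. Write the system as clauses of length at most $2$. Eliminating $x$ by resolution shows that $\Omega'=\Omega_0\cup\Omega_1$ satisfies the hypotheses of the lemma. Moreover, a nonempty $\Omega_i$ is cut out of $\Omega'$ by conditions of the form $x_u=\mathrm{const}$.

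Suppose that a subcube $Q\subseteq\Omega'$ lies in neither $\Omega_0$ nor $\Omega_1$. Then $Q\cap\Omega_0$ and $Q\cap\Omega_1$ are proper subcubes that cover $Q$, so they are opposite facets of $Q$. Thus both values of $x$ occur, and they force different values of some $x_u$. The hypothesis excludes this. Hence every subcube of $\Omega'$ lies in $\Omega_0$ or in $\Omega_1$, and
\[
\chi(\Omega)=\chi(\Omega_0)+\chi(\Omega_1)-\chi(\Omega_0\cap\Omega_1)=\chi(\Omega')=1 .
\]
\end{proof}

Let $b$ be a function on connected graphs. For $U\subseteq V$ put
\[
Z_U(b,y)=\sum_{S\subseteq U}\ \prod_{K\text{ a component of }G[S]}\bigl(-b(K)\,y^K\bigr).
\]
This polynomial is affine in each $y_v$. Sorting its terms by the component that contains a given $v\in U$, we get
\begin{equation}
Z_U=Z_{U-v}\,(1-\varphi_{v,U}),\qquad
\varphi_{v,U}=\sum_{\substack{v\in K\subseteq U\\ K\text{ connected}}}b(K)\,y^K\,\frac{Z_{U\setminus N[K]}}{Z_{U-v}} . \label{ratio}
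\end{equation}
We call $(b,y)$ \emph{admissible} if $b\ge0$, $y\ge0$ and $Z_U(b,y)>0$ for all $U\subseteq V$.

\begin{lemma}\label{series}
In the formal power series
\[
-\log Z_V(b,y)=\sum_{\mu}a_\mu(b)\,y^\mu ,
\]
each $a_\mu(b)$ is a polynomial with nonnegative coefficients in the values $b(K)$ with $K$ contained in the support of $\mu$. If $(b,y)$ is admissible, then

\begin{enumerate}
\item the series converges to $-\log Z_V(b,y)$, and its terms supported in $U$ sum to $-\log Z_U(b,y)$;
\item every $(b',y')$ with $0\le b'\le b$ and $0\le y'\le y$ is admissible, and $Z_U(b',y')\ge Z_U(b,y)$;
\item $\varphi_{v,U}$ does not decrease when $U$ is enlarged.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the products $b(K)y^K$ as independent variables. The quotient in \eqref{ratio} is a product of factors $(1-\varphi_{v',U'})^{-1}$ with $U'\subseteq U-v$. By induction on $|U|$, each $\varphi_{v,U}$ is a power series with nonnegative coefficients and no constant term. The same then holds for $-\log Z_U$, which is a sum of terms $-\log(1-\varphi_{v',U'})$.

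At an admissible point all the numbers $\varphi_{v,U}$ are less than $1$. So the same induction shows that all these series converge to the values they represent. At a smaller nonnegative point the series have no larger sums, and \eqref{ratio} gives the second statement. Finally, $-\log(1-\varphi_{v,U})$ is the sum of the terms whose support contains $v$ and lies in $U$. This gives the third statement.
\end{proof}

\subsection{A formula for an arbitrary graph}

A \emph{digraph on} a graph $H$ gives each edge, including each loop, one of four states: empty, one of the two single arcs, or both arcs. A digraph $D$ is \emph{cyclic} if every arc lies on a closed directed walk. Equivalently, every weak component of $D$ is strongly connected. Let $c(D)$ be the number of weak components, and put
\[
W(H)=\sum_{D\text{ cyclic}}\Bigl(-\frac12\Bigr)^{c(D)},\qquad
w(H)=-2^{|V(H)|-|E(H)|}\,W(H).
\]
The function $W$ is multiplicative over components. We use $w(H)$ only for connected $H$.

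For $U\subseteq V$, let $q_U$ be the probability that \eqref{system} has a solution that vanishes outside $U$. It is nondecreasing in $U$, with $q_\emptyset=2^{-m}$ and $q_V=q(G)$. Throughout the paper,
\[
z_v=2^{-d_v-1}.
\]

\begin{theorem}\label{formula}
For every graph $G$ and every $U\subseteq V$,
\[
q_U=2^{|U|-m}\,Z_U(w,z).
\]
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of solutions that vanish outside $U$. For $a\in\Omega$ define a digraph $D_a$ on $G$ as follows. The edge $e=uv$ carries the arc $u\to v$ if $f_e(a_u+1,a_v)=1$, and the arc $v\to u$ if $f_e(a_u,a_v+1)=1$. Call $e$ \emph{blocked} if $f_e(a_u+1,a_v+1)=1$. Changing $a$ on a set $T\subseteq U$ gives a solution if and only if no arc leaves $T$ and no blocked edge lies inside $T$. We call such a set \emph{flippable}.

Divide the variables that are not constant on $\Omega$ into classes, putting $u$ and $v$ in one class if $x_u+x_v$ is constant on $\Omega$. Keeping one variable from each class identifies $\Omega$ with a set to which Lemma \ref{euler} applies. Its $j$-dimensional subcubes through $a$ correspond to the families of $j$ classes all of whose unions are flippable.

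These families are exactly the families of components of $D_a[S]$, where $S$ is flippable and $D_a[S]$ is cyclic. To see this, note that every flippable set is a union of classes. If a class $T$ is flippable, then the set reachable from any vertex of $T$ is a flippable subset of $T$, and so equals $T$. Thus $T$ is strongly connected and no arc leaves it. Conversely, let $S$ be flippable with $D_a[S]$ cyclic. Every union of its components is flippable. Each component is strongly connected, so it lies in every flippable set that it meets. Hence it is a single class.

A $j$-dimensional subcube has $2^j$ points. Therefore Lemma \ref{euler} gives
\[
\mathbf 1[\Omega\ne\emptyset]=\sum_{a\in\Omega}\ \sum_{\substack{S\subseteq U\text{ flippable}\\ D_a[S]\text{ cyclic}}}\Bigl(-\frac12\Bigr)^{c(D_a[S])}.
\]
We now take expectations. Each of the $2^{|U|}$ assignments $a$ is a solution with probability $2^{-m}$. Given this, the two arcs and the blocking of each edge are independent fair bits. Suppose that $i$ edges lie inside $S$ and $i'$ edges leave $S$, so that $2i+i'=\sum_{v\in S}d_v$. The conditional expectation of the term of $S$ is
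\[
2^{-i'}\,2^{-i}\,4^{-i}\,W(G[S])=z^S\,2^{|S|-i}\,W(G[S]).
\]
This is the term of $S$ in $Z_U(w,z)$.
\end{proof}

The next lemma is the key to our bounds. As usual, $H-e$ and $H/e$ denote deletion and contraction of $e$. Contraction keeps the resulting loops and parallel edges.

\begin{lemma}\label{weights}
We have $w(K_1)=1$. For an edge $e$ of a connected graph $H$,
\begin{align*}
&\text{(a) } w(H)=2\,w(H-e) &&\text{if $e$ is a loop;}\\
&\text{(b) } w(H)=\tfrac12\,w(H/e) &&\text{if $e$ is a bridge;}\\
&\text{(c) } w(H)\ge\tfrac76\,w(H-e)+\tfrac53\,w(H/e) &&\text{otherwise.}
\end{align*}
Consequently $w>0$, and $(w,z)$ is admissible.
\end{lemma}

\begin{proof}
The value $w(K_1)$ and part (a) follow from the definition. Let $e=uv$ with $u\ne v$. A digraph $D$ on $H-e$ gives a digraph $D'$ on $H/e$. Consider only those $D$ for which $D'$ is cyclic, and give $D$ the weight $(-1/2)^{c(D')-1}$. Let $R_0,R_1,R_2$ be the total weights of the following three types:
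\begin{itemize}
\item type $0$: neither of $u,v$ reaches the other in $D$;
\item type $1$: $u$ reaches $v$, but $v$ does not reach $u$;
\item type $2$: each of $u,v$ reaches the other.
\end{itemize}
Reversing all arcs shows that the remaining type also has total weight $R_1$.

A directed cycle of $D'$ comes either from a directed cycle of $D$ or from a directed path between $u$ and $v$. Hence $D$ itself is cyclic exactly in types $0$ and $2$, where it has $c(D')+1$ and $c(D')$ components, respectively. Adding the single arc $v\to u$ on $e$ gives a cyclic digraph exactly in types $1$ and $2$. Adding both arcs always gives one. Every cyclic digraph on $H-e$ or on $H$ has a cyclic image on $H/e$, so
\begin{align*}
W(H-e)&=\tfrac14R_0-\tfrac12R_2,\qquad W(H/e)=-\tfrac12(R_0+2R_1+R_2),\\
W(H)&=W(H-e)-(R_1+R_2)+W(H/e)=-\tfrac14R_0-2R_1-2R_2 .
\end{align*}
If $e$ is a bridge, then $R_1=R_2=0$, and (b) follows. Otherwise
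\[
w(H)-\tfrac76\,w(H-e)-\tfrac53\,w(H/e)=\tfrac13\,2^{|V(H)|-|E(H)|}R_1 .
\]

It remains to show that $R_1\ge0$ when $H-e$ is connected. A \emph{cell} is a set of digraphs on $H-e$ in which some edges have fixed states and the others are free. Its \emph{support} is the spanning subgraph formed by the edges not fixed as empty. Start with all edges free. Whenever a cell has a free edge that is not a bridge of its support, split the cell into four by fixing that edge. At the end, every support is connected and every free edge is one of its bridges.

A free bridge that separates $u$ from $v$ cannot be empty in type $1$. We fix each such bridge in the three other ways. In a resulting cell, the remaining $j$ free edges are still bridges after $u$ and $v$ are identified. So if $D'$ is cyclic, each of them is empty or carries both arcs. Switching between these two states changes neither the type of $D$ nor whether $D'$ is cyclic. Also, $c(D')-1$ is the number of empty free edges. The cell therefore contributes either $0$ or $(1-\frac12)^j$ to $R_1$. This proves (c).

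Now $w>0$ follows by induction on the number of edges, and admissibility follows from Theorem \ref{formula}.
\end{proof}

\subsection{Main result}

For real $d\ge3$, let $r=r_d$ be the root in $(\frac12,\frac7{12})$ of
\begin{equation}
r^{d-1}(4r+1)=8(2r-1). \label{root}
\end{equation}
There is exactly one such root. Indeed, the function $8(2r-1)/(4r+1)-r^{d-1}$ is concave, is negative at $\frac12$, and is at least $\frac25-\frac{49}{144}>0$ at $\frac7{12}$. Put
\[
\beta_d=(2-r^d)^{1-d/2}\Bigl(\frac{3}{4r+1}\Bigr)^{d/2}.
\]

\begin{theorem}\label{main}
Let $G$ be a graph with $n$ vertices and average degree $d=2m/n\ge3$. Then
\[
p(G)\ge1-\beta_d^{\,n}.
\]
\end{theorem}

\textbf{Remark 1.} The first values, rounded to four places, are as follows.
\[
\begin{array}{c|ccc}
d&3&4&5\\ \hline
2^{1-d/2}&0.7071&0.5000&0.3536\\
\beta_d&0.6544&0.4826&0.3477
\end{array}
\]

\textbf{Remark 2.} The proofs use the parameters
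\[
\nu=2r,\qquad \kappa=\frac{r^d}2,\qquad \theta=\frac{\nu-1}{\nu-\kappa}.
\]
Here $1<\nu<\frac76$, and \eqref{root} gives
\begin{equation}
\frac{\nu(\nu-1)}{\kappa}=\nu+\frac12,\qquad 1-\frac\kappa\nu=\frac3{4r+1},\qquad \theta=\frac{r^{d-2}(4r+1)^2}{48}. \label{par}
\end{equation}
In particular $d\theta<\frac d4(\frac7{12})^{d-2}<\frac12$. Since $\beta_d=2^{1-d/2}(1-\kappa)(1-\kappa\theta)^{-d/2}$, Bernoulli's inequality shows that $\beta_d<2^{1-d/2}$ for all $d\ge3$.

\medskip
We compare $(w,z)$ with the pair $(\tilde w,\tilde z)$ given by
\[
\tilde w(H)=-\kappa^{-|V(H)|}\,\nu^{|E(H)|}\sum_{A\subseteq E(H)}(\nu-1)^{|A|}(-\kappa)^{c(A)},\qquad \tilde z_v=\kappa\,\nu^{-d_v}.
\]
Here $c(A)$ is the number of components of the spanning subgraph with edge set $A$. For $A\subseteq E$, let $\rho(A)=|A|-n+c(A)\ge0$ be its cyclomatic number. Let $B\subseteq E$ contain each edge independently with probability $\theta$.

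\begin{lemma}\label{cluster}
Fix $d\ge3$. Then $0<\tilde w\le w$, with equality on trees. For every graph $G$, whatever its average degree, $(\tilde w,\tilde z)$ is admissible, and
\begin{align}
Z_V(\tilde w,\tilde z)&=(1-\kappa)\,Z_{V-v}(\tilde w,\tilde z)\qquad\text{for every }v\in V, \label{uniform}\\
2^{n-m}Z_V(\tilde w,\tilde z)&=(2-r^d)^{n-m}\Bigl(\frac3{4r+1}\Bigr)^m\,\Ex(1-\kappa)^{\rho(B)}. \label{value}
\end{align}
\end{lemma}

\begin{proof}
We have $\tilde w(K_1)=1$, and a loop multiplies $\tilde w$ by $\nu^2<2$. Let $e$ be an edge that is not a loop. By \eqref{par}, the sets $A$ containing $e$ contribute $(\nu+\frac12)\tilde w(H/e)$ to $\tilde w(H)$. The other sets contribute $-\nu\tilde w(H/e)$ if $e$ is a bridge, and $\nu\tilde w(H-e)$ otherwise. Since $\nu<\frac76$ and $\nu+\frac12<\frac53$, the first claim follows from Lemma \ref{weights} by induction.

Now let $A\subseteq E$ contain each edge independently with probability $1-1/\nu$. Assign to $S$ the value $(-\kappa)^j$ if $S$ is a union of $j$ components of $(V,A)$, and $0$ otherwise. The expectation of this value is the term of $S$ in $Z_U(\tilde w,\tilde z)$. Hence
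\[
Z_U(\tilde w,\tilde z)=\Ex(1-\kappa)^{c_U(A)},
\]
where $c_U(A)$ counts the components contained in $U$. This is positive, and $c_{V-v}(A)=c(A)-1$ gives \eqref{uniform}. Finally, substituting $c(A)=n-|A|+\rho(A)$, we get
\begin{align*}
Z_V(\tilde w,\tilde z)&=\frac{(1-\kappa)^n}{\nu^m}\sum_{A\subseteq E}\Bigl(\frac{\nu-1}{1-\kappa}\Bigr)^{|A|}(1-\kappa)^{\rho(A)}\\
&=(1-\kappa)^{n-m}\Bigl(1-\frac\kappa\nu\Bigr)^m\,\Ex(1-\kappa)^{\rho(B)}.
\end{align*}
By \eqref{par}, this is \eqref{value}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{series}, \ref{weights} and \ref{cluster}, the pair $(\tilde w,z)$ is admissible and $Z_V(w,z)\le Z_V(\tilde w,z)$. It remains to replace $z$ by $\tilde z$. Put
\[
\tau_v=\log\frac{z_v}{\tilde z_v}=(d_v-d)\log r,\qquad
\Delta=\sum_v\tilde z_v\,(e^{\tau_v}-1-\tau_v)\ge0 .
\]
Write $a_\mu=a_\mu(\tilde w)$. We have $z^\mu=\tilde z^\mu\exp(\sum_v\mu_v\tau_v)$, and the coefficient of $y_v$ in the series is $\tilde w(G[v])\ge1$. Apply $e^x\ge1+x$ to every term, keeping the remainder in the terms of degree one. This yields
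\begin{equation}
-\log Z_V(\tilde w,z)\ \ge\ -\log Z_V(\tilde w,\tilde z)+\sum_v\tau_v\sum_\mu\mu_v\,a_\mu\tilde z^\mu+\Delta . \label{tangent}
\end{equation}
To evaluate the inner sum, differentiate the series in $y_v$ for $y_v<\tilde z_v$, and let $y_v$ increase to $\tilde z_v$. As $Z_V$ is affine in $y_v$, equation \eqref{uniform} gives
\[
\sum_\mu\mu_v\,a_\mu\tilde z^\mu=\frac{Z_{V-v}(\tilde w,\tilde z)}{Z_V(\tilde w,\tilde z)}-1=\frac\kappa{1-\kappa}.
\]
This does not depend on $v$. Also $\sum_v\tau_v=0$, because $d$ is the average degree. So the middle term on the right of \eqref{tangent} vanishes. Theorem \ref{formula} and \eqref{value} now give
\begin{equation}
q(G)\le\beta_d^{\,n}\;e^{-\Delta}\;\Ex(1-\kappa)^{\rho(B)} . \label{refined}
\end{equation}
The last two factors are at most $1$, which proves the theorem.
\end{proof}

\section{Inconsistency probability for graphs of large girth}

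The factor $e^{-\Delta}$ in \eqref{refined} penalizes uneven degrees, and the last factor penalizes short cycles. For integer $d$ there is no other exponential loss. Loops and pairs of parallel edges count as cycles of lengths $1$ and $2$.

\begin{theorem}\label{sharp}
Fix an integer $d\ge3$, and consider a sequence of graphs $G$ with $n\to\infty$ vertices and $m=dn/2$ edges. The following are equivalent.
\begin{enumerate}
\item $q(G)^{1/n}\to\beta_d$.
\item One can delete $o(n)$ edges so that the maximum degree is at most $d$ and the girth tends to infinity.
\end{enumerate}
In particular, for $dn$ even, the maximum of $q(G)$ over graphs with $n$ vertices and $dn/2$ edges is $\beta_d^{\,n+o(n)}$.
\end{theorem}

\begin{proof}
Assume the first statement. By \eqref{refined}, $\Delta=o(n)$ and $\Ex(1-\kappa)^{\rho(B)}=e^{-o(n)}$. A vertex of degree less than $d$ has $\tilde z_v\ge\kappa\nu^{-d}$ and $\tau_v\ge\log(1/r)>0$. So there are $o(n)$ such vertices. The total excess of the degrees over $d$ equals their total deficit, which is $o(n)$. Hence deleting $o(n)$ edges makes the maximum degree at most $d$.

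Next fix $\ell$, and take a maximal family of $J$ edge-disjoint cycles of length at most $\ell$. The number of these cycles contained in $B$ is at most $\rho(B)$. Therefore $\Ex(1-\kappa)^{\rho(B)}\le(1-\kappa\theta^\ell)^J$, and $J=o(n)$. Deleting the edges of these cycles makes the girth exceed $\ell$. Letting $\ell$ grow slowly enough gives the second statement.

Now assume the second statement. Adding a random equation to a consistent system keeps it consistent with probability at least $\frac12$. So the deletions change $q$ by a factor $2^{o(n)}$, and we may work in the resulting graph. It has $m=dn/2-o(n)$ edges and girth at least $g$, where $g\to\infty$. The set $U$ of its vertices of degree $d$ has size $n-o(n)$, and $z_v=\tilde z_v$ on $U$.

Fix $0<\lambda<1$. For $T\subseteq U$, the inequality $q_T\le q_U$ says that $Z_T(w,z)\le2^{|U\setminus T|}Z_U(w,z)$. In particular, $-\log Z_U(w,z)\le n\log2$. Since $Z_U$ is affine in each variable, we also get
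\[
Z_U(w,\lambda z)=\sum_{T\subseteq U}\lambda^{|T|}(1-\lambda)^{|U\setminus T|}Z_T(w,z)\le(2-\lambda)^n\,Z_U(w,z).
\]
Consider the series for $-\log Z_U(w,\lambda z)$. Its terms of degree less than $g$ involve only trees, on which $w=\tilde w$. Their sum is therefore at most $-\log Z_V(\tilde w,\tilde z)$. The other terms sum to at most $-\lambda^g\log Z_U(w,z)\le\lambda^g n\log2$. Hence
\[
-\log Z_U(w,z)\le-\log Z_V(\tilde w,\tilde z)+n\bigl(\lambda^g\log2+\log(2-\lambda)\bigr).
\]
As $\lambda$ may be arbitrarily close to $1$, it follows that
\[
q(G)\ge q_U\ge e^{-o(n)}\,2^{n-m}Z_V(\tilde w,\tilde z).
\]
Finally, $\rho(B)$ is at most the number of cycles in $B$. By Remark 2, $\Ex\rho(B)\le\sum_{\ell\ge g}n(d\theta)^\ell\le2^{1-g}n$. Jensen's inequality and \eqref{value} give $q(G)\ge e^{-o(n)}\beta_d^{\,n}$. Together with Theorem \ref{main} for the original graph, this proves the first statement.

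For the last claim, recall that $d$-regular graphs of arbitrarily large girth exist \cite{ES}. Choose one with $o(n)$ vertices and with girth tending to infinity. Cover all but $o(n)$ vertices by disjoint copies of it, and place the remaining $o(n)$ edges arbitrarily.
\end{proof}

\section{Systems with at most $n$ equations}

In this section we find the exact maximum of $q(G)$ for $m\le n$. We write $P_j$ and $C_j$ for the path and the cycle with $j$ edges, so that $P_0$ is a single vertex.

\subsection{Preliminaries}

By Lemma \ref{weights}(b), a tree with $j$ edges has $w=2^{-j}$. Hence, if $G[S]$ is a forest with $i$ edges, the term of $S$ in $Z_V(w,z)$ is $(-\frac12)^i\prod_{v\in S}(-z_v)$. Along a path whose vertices have degree $2$ in $G$, these terms are generated by the transfer matrix
\[
M=\begin{pmatrix}1&-1/8\\ 1&1/16\end{pmatrix}.
\]
The first row and column stand for $v\notin S$, and the second for $v\in S$. The eigenvalues of $M$ are the two constants of \cite{HS}:
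\[
s=\frac{17+\sqrt{97}}{32}=0.8390\ldots,\qquad t=\frac{17-\sqrt{97}}{32}=0.2234\ldots
\]
If a sequence $y_j$ is a linear combination of $s^j$ and $t^j$, then $y_j/s^j$ is monotone and tends to $(y_1-ty_0)/(s-t)$.

We use two results from \cite[Sections 4.2 and 4.3]{HS}. First, $P_j$ is the unique tree with $j$ edges that maximizes $q$. Second,
\begin{equation}
q(P_j)=\gamma s^j-(\gamma-1)t^j,\qquad \gamma=\frac{15/16-t}{s-t}=1.1599\ldots \label{path}
\end{equation}
This holds for $j=0$ as well. Thus $q(P_j)/s^j$ increases strictly to $\gamma$. Since $2s^3=1.1812\ldots$, we have $\gamma<0.99\cdot2s^3$.

\subsection{Consistency probability of a cycle}

\begin{theorem}\label{cycle}
For every $n\ge1$,
\[
q(C_n)=s^n+t^n-\frac1{4^n}-\frac1{2\cdot8^n}.
\]
The ratio $q(C_n)/s^n$ increases strictly to $1$, and it exceeds $0.99$ for $n\ge3$.
\end{theorem}

\textbf{Remark 3.} The conjecture in \cite{HS} has $1/8^{n-1}$ as its last term. For $n=3$ that would give $2337/4096$, while the correct value is $2397/4096$. The authors report agreement with computed values, so the difference is presumably a misprint.

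\medskip
\begin{proof}
By Theorem \ref{formula}, $q(C_n)=Z_V(w,z)$. The sets $S\ne V$ induce forests, and they contribute $\operatorname{tr}M^n-16^{-n}$. The set $S=V$ contributes $8^{-n}W(C_n)$.

If a cyclic digraph on $C_n$ has $i\ge1$ empty edges, then all other edges carry both arcs, and there are $i$ components. These digraphs contribute $\sum_{i\ge1}\binom ni(-\frac12)^i=2^{-n}-1$. A digraph with no empty edge is cyclic if and only if all its single arcs point the same way around the cycle. There are $2^{n+1}-1$ such digraphs, each with one component. So $W(C_n)=2^{-n}-2^n-\frac12$, and the formula follows.

Put $\alpha=1/(4s)$ and $\delta=t/s$, so that $0<\delta<\alpha<\frac12$. Then
\[
1-q(C_n)/s^n=(\alpha^n-\delta^n)+\tfrac12(\alpha/2)^n .
\]
This decreases strictly to $0$, because $x^n(1-x)$ is increasing on $[0,\frac12]$. Finally, $q(C_3)/s^3=0.9907\ldots$
\end{proof}

\subsection{Graphs with maximum probability}

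The following bound holds for all $n$ and $m$.

\begin{proposition}\label{linear}
Every graph satisfies $q(G)\le(2s^3)^{n-m}s^m$. If $G$ is not $2$-regular, the right side can be multiplied by $0.99$.
\end{proposition}

\begin{proof}
Write $Z_U=Z_U(w,z)$ and $h(U)=\prod_{v\in U}s^{3-d_v}$. By Theorem \ref{formula}, the ratio of $q(G)$ to the claimed bound is $Z_V/h(V)$. Let $L$ be the set of vertices of degree at most $2$. Add the other vertices to $L$ one at a time. By \eqref{ratio} and the third statement of Lemma \ref{series},
\begin{equation}
\frac{Z_V}{h(V)}\le\prod_{K\text{ a component of }G[L]}\frac{Z_K}{h(K)}\ \prod_{v\notin L}s^{d_v-3}(1-\varphi_{v,L+v}). \label{split}
\end{equation}
Give an edge between $L$ and $V\setminus L$ the \emph{value} $2$ if its end in $L$ has degree $1$, and the value $1$ otherwise. Put $\eta=(17/14)^{1/6}=1.0328\ldots$, so that $\eta^2=1.0668\ldots$ There are four kinds of components $K$.

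\begin{itemize}
\item $K$ is a cycle. Then $Z_K/h(K)<1$ by Theorem \ref{cycle}.
\item $K$ is a path $P_j$ and no edge leaves it. Then $Z_K/h(K)=q(P_j)/(2s^{j+3})<0.99$.
\item $K$ is a path with $j$ vertices and one edge leaves it. Then $h(K)=s^{j+1}$ and $Z_K=(1,-\frac14)M^{j-1}(1,1)^{\mathsf T}$. For $j=1$ the ratio is $\frac34s^{-2}=1.0653\ldots<\eta^2$. For $j=2$ it is $\frac{39}{64}s^{-3}=1.0317\ldots<\eta$. By monotonicity it is less than $\eta$ for all $j\ge2$.
\item $K$ is a path with $j$ vertices and two edges leave it. Then $h(K)=s^j$ and $Z_K=(1,0)M^j(1,1)^{\mathsf T}$. The ratio increases to $(\frac78-t)/(s-t)=1.0584\ldots<\eta^2$.
\end{itemize}

In the last two cases the ratio is at most $\eta$ raised to the total value of the edges leaving $K$. We move these powers of $\eta$ to the other ends of the edges. For $v\notin L$, let $\sigma_v$ be the total value of the edges from $v$ to $L$. By \eqref{split}, it suffices to prove that
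\begin{equation}
s^{d_v-3}\,\eta^{\sigma_v}(1-\varphi_{v,L+v})<0.99 . \label{local}
\end{equation}

Let $N$ be the set of neighbors of $v$ in $L$. For $u\in N$, put $b_u=\frac12$ if one edge joins $u$ to $v$, and $b_u=3$ if two edges do. We claim that $w(G[T+v])\ge\prod_{u\in T}b_u$ for all $T\subseteq N$. By Lemma \ref{weights}, deleting the loops at $v$ and the edges inside $T$ does not increase $w$. We can then remove the vertices of $T$ one at a time. A single edge gives a factor $\frac12$, and a double edge gives a factor at least $\frac53\cdot2>3$. This proves the claim.

Lemma \ref{series} gives $\varphi_{u,U}\ge\varphi_{u,\{u\}}\ge z_u$ whenever $u\in U$. So $Z_N\le\prod_{u\in N}(1-z_u)$, and by \eqref{ratio},
\[
\varphi_{v,L+v}\ge\varphi_{v,N+v}\ge z_v\prod_{u\in N}\frac{1+b_uz_u}{1-z_u}.
\]
The factor of $u$ is $\frac32$ if $d_u=1$, is $\frac{11}7$ if two edges join $u$ to $v$, and is $\frac{17}{14}$ otherwise. The first two numbers exceed $(\frac{17}{14})^2$. Hence $\varphi_{v,L+v}\ge\xi$, where $\xi=2^{-d_v-1}\eta^{6\sigma_v}$. The function $\xi^{1/6}(1-\xi)$ is largest at $\xi=\frac17$. So the left side of \eqref{local} is at most
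\[
s^{d_v-3}\,2^{(d_v+1)/6}\,\xi^{1/6}(1-\xi)\le(2^{1/6}s)^{d_v-3}\cdot\frac67\Bigl(\frac{16}7\Bigr)^{1/6}.
\]
Since $2^{1/6}s<1$ and $\frac67(\frac{16}7)^{1/6}=0.9837\ldots$, this proves \eqref{local}.
\end{proof}

In \cite{HS}, unions of paths of almost equal lengths were shown to be optimal among forests without isolated vertices. We can now allow all graphs.

\begin{theorem}\label{small}
Among all graphs with $n\ge3$ vertices and $m\le n$ edges, $q(G)$ is maximized by exactly one graph up to isomorphism.
\begin{enumerate}
\item If $m=n$, it is the cycle $C_n$.
\item If $m<n$, it is the disjoint union of $n-m$ paths, possibly of length $0$, whose lengths differ by at most $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=n$. If $G$ is not $2$-regular, then $q(G)\le0.99s^n<q(C_n)$ by Proposition \ref{linear} and Theorem \ref{cycle}. If $G$ is a union of two or more cycles, then $q(G)<q(C_n)$, because $q(C_j)/s^j$ is increasing and less than $1$.

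Let $m<n$. Then $G$ has $n-m+i$ tree components for some $i\ge0$. The other components together have $i$ more edges than vertices. Suppose that $G$ contains a cycle. Let $G'$ consist of all components that are not trees, together with any $i$ of the trees. It has $m'>0$ edges and equally many vertices, so $q(G')\le s^{m'}$ by Proposition \ref{linear}. Let $T$ be one of the remaining trees, with $j$ edges. By \eqref{path},
\[
q(T)\,q(G')\le q(P_j)\,s^{m'}<q(P_{j+m'}).
\]
Replacing $T\cup G'$ by $P_{j+m'}$ preserves $n$ and $m$ and increases $q$.

Hence an extremal graph is a forest. Its components are paths, by the result of \cite{HS} on trees. Finally, \eqref{path} gives
\[
q(P_j)^2-q(P_{j-1})\,q(P_{j+1})=\gamma(\gamma-1)(st)^{j-1}(s-t)^2>0\qquad(j\ge1).
\]
So, as in \cite{HS}, if two lengths differ by at least $2$, then moving one edge from the longer path to the shorter increases $q$.
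\end{proof}

Two questions remain. When $m>n$ and $2m/n$ is not an integer, we have upper bounds on $q(G)$, but we have not determined the optimal exponent. For $k$-sparse systems with $k\ge3$, Lemma \ref{euler} is not available, and we do not know whether regular hypergraphs of large girth are still optimal.

\end{document}
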